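# Steering No-Regret Agents in MFGs at Minimal Cost without Learning Their Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Payments allow a mediator to redirect a large population of learning agents. For unknown mean-field games, Widmer, Huang and He (2025) obtained sub-linear guarantees. However, they need a low-complexity reward class, reward samples and density-independent transitions, and they compare payments with a baseline that can be very expensive. We introduce steering rewards that never estimate the intrinsic reward and compete with the *cheapest* payment that makes the induced behavior an equilibrium. For horizon $H$, an $L_U$-Lipschitz utility and agents with adaptive regret $\rho\ge\sqrt T$, both the steering gap and the excess cost are at most $\sqrt{2L_UHT\rho}+\tilde O(T^{1/3}\rho^{2/3})$. The leading term is optimal, including its constant. A second algorithm attains $O(\sqrt{T\rho}+1)$ for every $\rho$ and arbitrary bounded rewards. We also treat density-dependent transitions.

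## 1 INTRODUCTION

Mean-field games (MFGs) describe many interchangeable agents who interact through their distribution (Huang et al., 2006; Lasry and Lions, 2007). Left alone, such agents may settle on poor outcomes. In the *steering problem*, a mediator offers non-negative payments so that their learning leads somewhere better.

To our knowledge, the strongest guarantee for unknown MFGs is Theorem 6.1 of Widmer, Huang and He (2025), hereafter WHH. It assumes density-independent transitions, noisy reward observations, and a known class $\mathcal R$ containing the intrinsic reward $r^*$. For $S$ states, $A$ actions and adaptive regret $\rho$, it bounds the steering gap and the cost by

$$L_U\sqrt{H^3SAT(K\rho+D)}+\tilde O(\sqrt T)\qquad\text{and}\qquad 4H\sqrt{T(K\rho+D)}+D .$$

Here $K\le HSA\log_2T$, and $D=\tilde O(\sqrt T)$ grows with the Eluder dimension of $\mathcal R$. These bounds never fall below $T^{3/4}$. Moreover, the cost is counted on top of the "sandboxing" payment $r_{\max}\mathbf 1-r^*$, whose total can be linear in $T$ even if the target is already an equilibrium. WHH leave open both an optimal cost benchmark and density-dependent transitions. This leads to our question:

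*What is the least a mediator must pay to steer an unknown MFG, and what must it learn to do so?*

**Main contributions.** We measure cost against *exploitability*, the smallest payment that stabilizes a density (Sec. 3). None of our algorithms uses a reward class or observes a reward.

- Firstly, Sec. 4 introduces *quota rewards*. They subsidize a state-action pair only when its mass is below a $1-\gamma$ fraction of the target, so any overpayment turns into agent regret.
- Secondly, Sec. 5 determines the minimax leading term $\sqrt{2L_UHT\rho}$, which does not depend on $S$, $A$ or the complexity of $r^*$. It also removes the $T^{3/4}$ floor for agents with small regret.
- Thirdly, Sec. 6 extends the guarantees to density-dependent transitions.

| Result | Rewards | Transitions | Cost benchmark | Gap and cost |
|---|---|---|---|---|
| WHH, Thm. 6.1 | Lipschitz, known class, sampled | independent | sandboxing | $\tilde O(\sqrt{T\rho}+T^{3/4})$ |
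| Thm. 5.1 ($\rho\ge\sqrt T$) | Lipschitz | independent | exploitability | $\sqrt{2L_UHT\rho}+\tilde O(T^{1/3}\rho^{2/3})$ |
| Thm. 5.2 (lower bound) | known | known | either | $\sqrt{2L_UHT\rho}-\rho-HR_{\max}$ |
| Thm. 5.3 | bounded | independent | exploitability | $O(\sqrt{T\rho}+1)$ |
| Thm. 6.1 | bounded | dependent, known class | exploitability | $\tilde O(\sqrt{T\rho}+T^{2/3})$ |

Unlike WHH, we tune to a known bound $\rho$, and we use payments of size $O(Hr_{\max})$ instead of $O(1+r_{\max})$. Remark 5.4 explains why both are needed.

### 1.1 Closely Related Work

**Steering learning agents.** Zhang et al. (2024) introduced the steering of no-regret learners in known finite games, building on Monderer and Tennenholtz (2004). Their upper bounds already trade payments against deviation at a square-root rate. Lin and Chen (2025) prove square-root losses in principal-agent problems. Zhang et al. (2025) and Yorulmaz and Başar (2026) handle unknown finite games by learning the utilities with the help of signals or contexts. We use no signals and learn no utilities. Our formulation, and the use of optimistic planning with rare target switches, come from WHH.

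**Tolls and minimal subsidies.** Li et al. (2019a,b) enforce population constraints in MDP congestion games with Lagrange-multiplier tolls. Their adaptive method assumes a strongly convex potential and approximate equilibrium responses. Quota rewards are related to these tolls and to classical exact penalties, but require neither assumption. The link between minimal subsidies and value gaps in Proposition 3.1 is known in essence; see Ben-Porat et al. (2024) for MDPs and arXiv:2612.37030 for normal-form games.

## 2 PRELIMINARIES

**Mean-Field Games.** There are $N$ agents, $S$ states, $A\ge2$ actions, a horizon $H$ and a known initial distribution $p_1$. Put $d=HSA$. A density is a vector $\mu=(\mu_h)_{h\le H}\in\mathbb R^d$ of state-action distributions. The intrinsic reward $r^*(\mu)\in[0,r_{\max}]^d$ has entries $r^*_h(s,a,\mu_h)$, where $r_{\max}>0$.

We write $x_h^{\mathsf s}$ for the state marginal of $x_h\in\mathbb R^{SA}$. For a Markov policy $\pi$ and $m\in\mathbb R^S$, let $(\pi_h\circ m)(s,a)=m(s)\pi_h(a|s)$. A kernel $P=(P_h)_{h<H}$ consists of stochastic $SA\times S$ matrices. The densities $\mu^\pi_P$ of policies under $P$ form the polytope

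$$\Psi_P=\{\mu\ge0:\ \mu_1^{\mathsf s}=p_1,\ \ \mu^{\mathsf s}_{h+1}=P_h^\top\mu_h\ \text{ for } h<H\}.$$

The true kernel is $P^*[\mu]$, whose layer $h$ may depend on $\mu_h$. If the agents play $\pi^1,\dots,\pi^N$, the population density is determined layer by layer from $\mu=\frac1N\sum_i\mu^{\pi^i}_{P^*[\mu]}$. Hence $\mu\in\Psi_{P^*[\mu]}$, and we call such densities *feasible*. Every feasible density is generated by a shared policy.

**A simulation inequality.** For $x\in\Psi_P$ and $y=\mu^\pi_{P'}$,

$$\|x-y\|_1\le H\sum_h\|x_h-\pi_h\circ x_h^{\mathsf s}\|_1+H\sum_{h<H}\|(P_h-P'_h)^\top x_h\|_1.\tag{1}$$

To see this, iterate the inequality
$\|x_{h+1}-y_{h+1}\|_1\le\|x_{h+1}-\pi_{h+1}\circ x^{\mathsf s}_{h+1}\|_1+\|(P_h-P_h')^\top x_h\|_1+\|x_h-y_h\|_1$ and sum over layers.

**Other conventions.** Positive parts, squares and vector inequalities are entrywise. We assume $T\ge2$ and $\delta\in(0,1)$. The notation $O(\cdot)$ hides polynomial factors in $H,S,A,L_U,L_r,r_{\max}^{\pm1}$ and the tuning constant $c^{\pm1}$. The notation $\tilde O(\cdot)$ also hides logarithms of $T/\delta$.

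## 3 THE STEERING PROBLEM FORMULATION

### 3.1 Interaction Protocol and Assumptions

In round $t\le T$, the mediator chooses a continuous map $R^t$ from densities to $[0,R_{\max}]^d$. The agents, who may see $R^t$ and coordinate, choose policies $\pi^{i,t}$, which produce a density $\mu^t$. The mediator pays $\langle R^t(\mu^t),\mu^t\rangle$. It observes $\mu^t$ and the state-action trajectory of one uniformly random agent. This is the protocol of WHH without reward observations. Write $P^t=P^*[\mu^t]$.

**Assumption A (No adaptive regret).** There is $\rho\ge0$ such that $\sum_{t\in I}\langle r^*(\mu^t)+R^t(\mu^t),\mu^\pi_{P^t}-\mu^{\pi^{i,t}}_{P^t}\rangle\le\rho$ for every agent $i$, interval $I$ and policy $\pi$.

WHH omit one-round intervals, so their assumption implies ours with $\rho=\max\{\mathrm{AdaReg}(T),H(r_{\max}+R_{\max})\}$. We only use its average over agents:

$$\sum_{t\in I}\langle r^*(\mu^t)+R^t(\mu^t),\ \mu^\pi_{P^t}-\mu^t\rangle\le\rho.\tag{2}$$

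**Assumption B (Lipschitz utility).** The mediator knows its utility $U$, which is $L_U$-Lipschitz in $\ell_1$.

**Assumption C (Lipschitz reward).** $|r_h^*(s,a,\mu_h)-r^*_h(s,a,\mu_h')|\le L_r\|\mu_h-\mu'_h\|_1$.

WHH assume both B and C. Among our theorems, only Theorem 5.1 needs C.

### 3.2 Performance Metrics

**The Steering Gap.** Let $U^*$ be the largest utility of a feasible density. The gap is $\Delta_T=\sum_t(U^*-U(\mu^t))$.

**The Excess Cost.** The exploitability of a feasible $\mu$ is

$$\mathcal E(\mu)=\max_{\nu\in\Psi_{P^*[\mu]}}\langle r^*(\mu),\nu-\mu\rangle .$$

The excess cost on an interval is $X_I=\sum_{t\in I}\big(\langle R^t(\mu^t),\mu^t\rangle-\mathcal E(\mu^t)\big)$, and $X_T=X_{[1,T]}$. As in WHH, the benchmark is evaluated along the realized densities.

Set $B=2Hr_{\max}$. Given a feasible $\mu$, let $V^*$ be the optimal value function of the MDP $(P,r)=(P^*[\mu],r^*(\mu))$. Define its advantage gaps by

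$$g_h(s,a)=V_h^*(s)-r_h(s,a)-(P_hV^*_{h+1})(s,a),$$

where the last term is zero for $h=H$. By telescoping, every policy has value function $V^*$ under the reward $r+g$. Therefore

$$0\le g\le B/2,\qquad \langle g,\mu\rangle=\mathcal E(\mu)\le B/2,\qquad\langle r,\nu-\mu\rangle=-\langle g,\nu-\mu\rangle\quad(\nu\in\Psi_P).\tag{3}$$

**Proposition 3.1.** *Among vectors $R\ge0$ that make a feasible $\mu$ a best response to $r^*(\mu)+R$, the minimum of $\langle R,\mu\rangle$ is $\mathcal E(\mu)$. Moreover, $\mathcal E(\mu)\le\langle r_{\max}\mathbf 1-r^*(\mu),\mu\rangle$.*

*Proof.* A best response satisfies $\langle r+R,\mu\rangle\ge\langle r+R,\nu\rangle\ge\langle r,\nu\rangle$ for all $\nu\in\Psi_P$. Hence $\langle R,\mu\rangle\ge\mathcal E(\mu)$, and $R=g$ attains equality. The last claim follows from $\langle r,\nu\rangle\le Hr_{\max}$. ∎

Thus $X_T\ge0$ against agents who play equilibria. Also, every upper bound on $X_T$ bounds the cost in the sense of WHH.

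## 4 STEERING TOWARDS A FIXED TARGET

Our rewards use the ramp $\phi(z)=\min\{1,dT^2z_+\}$, applied entrywise. For $z\in\mathbb R^d$ it satisfies

$$\langle\phi(z),z\rangle\ge\|z_+\|_1-\tfrac1{4T^2}.\tag{4}$$

Given a *quota* $q\in\mathbb R^d$, let $u=(q-\mu)_+$ be the shortfall and let $R=B\phi(q-\mu)$. Since $g\ge0$,

$$\langle R-g,q-\mu\rangle\ge B\|u\|_1-\langle g,u\rangle-\tfrac B{4T^2}.\tag{5}$$

### 4.1 Warm-Up: Steering to a Feasible Density

For a feasible target $x$ and a slack $\gamma$, define $R^x_{\rm fix}(\mu)=B\phi((1-\gamma)x-\mu)$. This leaves a $\gamma$ fraction of the population free. If the subsidy is too generous, that fraction regrets not having joined the target.

**Theorem 4.1.** *Let transitions be density-independent and $\gamma\in[1/T,1/2]$. Under Assumption A, offering $R^x_{\rm fix}$ on an interval $I$ gives*

$$X_I\le\frac\rho\gamma+\frac B4,\qquad\sum_{t\in I}\|\mu^t-x\|_1\le5H\gamma T+\frac{4\rho}B.$$

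*Proof.* With $q=(1-\gamma)x$ we have $(1-\gamma)(x-\mu)=\gamma\mu+(q-\mu)$. By (3) and (5),

$$(1-\gamma)\langle r+R,x-\mu\rangle\ge\gamma\big(\langle R,\mu\rangle-\mathcal E(\mu)\big)+\tfrac B2\|u\|_1-\tfrac B{4T^2}.$$

Summing and using (2) gives $\gamma X_I+\frac B2\sum_t\|u^t\|_1\le\rho+\frac B{4T}$. This proves the first claim.

Since $X_I\ge-BT/2$, it also gives $\sum_t\|u^t\|_1\le\gamma T+2\rho/B+1/(2T)$. The second claim follows from $\|x-\mu\|_1=2\|(x-\mu)_+\|_1\le2H\gamma+2\|u\|_1$. ∎

### 4.2 Steering towards a Target Policy in an Unknown Model

When the target is a policy $\pi$, its density is unknown. We therefore construct the quota from the realized density $\mu$ and an estimated kernel $\hat P$, which may depend continuously on $\mu$:

$$q_1=(1-\gamma)\,\pi_1\circ p_1,\qquad v_h=(\mu_h-q_h)_+,\qquad q_{h+1}=\pi_{h+1}\circ\big(\mu^{\mathsf s}_{h+1}-\hat P_h^\top v_h\big)_+ .\tag{6}$$

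The *running-quota reward* with parameters $(\pi,\hat P,\gamma)$ is $R(\mu)=B\phi(q-\mu)$. It is continuous and bounded by $B$. The estimate acts only on the small surplus $v$, which will make the statistical error a lower-order term.

**Lemma 4.2.** *Let $\mu$ be feasible, $P=P^*[\mu]$, $\nu=\mu^\pi_P$ and $\gamma\in(0,1/2]$. Put $\varepsilon_h(s,a)=\|(P_h-\hat P_h)(\cdot|s,a)\|_1$ for $h<H$, and $\varepsilon_H=0$. Let $\zeta=\|u\|_1+\langle v,\varepsilon\rangle$. Then, for every $h$:*

1. *$0\le v_h\le\mu_h$ and $\|v_h\|_1\le\gamma+\|u\|_1$.*
2. *$\|((1-\gamma)\nu_h-\mu_h)_+\|_1\le\zeta$, and hence $\|\nu_h-\mu_h\|_1\le2(\gamma+\zeta)$.*
3. *$(1-\gamma)\langle r+R,\nu-\mu\rangle\ge\gamma(\langle R,\mu\rangle-\mathcal E(\mu))+\frac B2\|u\|_1-BH\langle v,\varepsilon\rangle-\frac B{4T^2}$.*

We write $\nu^t,u^t,v^t,\varepsilon^t,\zeta_t$ for these quantities in round $t$.

**Proposition 4.3.** *Suppose Assumption A holds. Let an interval $I$ of $n$ rounds be split into at most $K$ subintervals, called epochs. Offer running quotas $(\pi^t,\hat P^t,\gamma)$ with $\gamma\in(0,1/2]$ and $\pi^t$ constant on each epoch. Suppose $\sum_{t\in I}\langle\mu^t,(\varepsilon^t)^2\rangle\le\iota$ with $\iota\ge1$, and put*

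$$G=\sum_{t\in I}\zeta_t,\qquad Z=K\rho+2B\sqrt{H^3\iota\gamma n}+2BH^3\iota.\tag{7}$$

*(a) We have $X_I\le Z/\gamma$ and $G\le2\gamma n+4Z/B$.*

*(b) If transitions are density-independent, Assumption C holds and $32L_rH\gamma\le B$, then $G\le(16Z+32L_rH\gamma^2n)/B$.*

Both results are proved in Appx. A.

## 5 STEERING WITH DENSITY-INDEPENDENT TRANSITIONS

Throughout this section $P^*$ does not depend on the density, as in WHH.

### 5.1 The Minimax Gap and Cost

**Confidence sets.** We follow Jaksch et al. (2010). A *refresh* occurs after any round in which the visit count of some $(h,s,a)$ with $h<H$ reaches a power of two. Let $\hat P^t$ and $m^t$ be the empirical kernel and the counts at the last refresh before round $t$. With $\ell=\ln(2dT/\delta)$, define

$$b_h^t(s,a)=\min\Big\{2,\sqrt{2S\ell/m_h^t(s,a)}\Big\}\quad(h<H),\qquad b^t_H=0 .$$

Unvisited pairs have $b=2$ and an arbitrary estimate. An *optimistic pair* maximizes $U(\mu^\pi_P)$ over all policies $\pi$ and all kernels $P$ whose rows are within $\ell_1$-distance $b^t$ of those of $\hat P^t$.

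> **Algorithm 1.** Set $\theta=(\rho/T)^{1/3}$, $n=\lceil\theta T\rceil$, $\eta=\theta/2$ and $\gamma=\min\{1/2,c\sqrt{\rho/T}\}$.
>
> 1. For $t\le n$, keep an optimistic pair $(\pi^t,\tilde P^t)$, recomputed only at refreshes. Offer the running quota $(\pi^t,\hat P^t,\eta)$ and record $\omega_t=\|u^t\|_1+\langle\mu^t,b^t\rangle$.
> 2. Let $\tau\le n$ minimize $\omega_\tau$. For $t>n$, offer the running quota $(\pi^\tau,\hat P^t,\gamma)$.

**Theorem 5.1.** *Suppose Assumptions A, B and C hold with $\sqrt T\le\rho\le T$, and fix $c>0$. With probability at least $1-2\delta$, Algorithm 1 satisfies*

$$\Delta_T\le2cL_UH\sqrt{T\rho}+\tilde O(T^{1/3}\rho^{2/3}),\qquad X_T\le\tfrac1c\sqrt{T\rho}+\tilde O(T^{1/3}\rho^{2/3}).$$

*For $c=(2L_UH)^{-1/2}$, both leading terms equal $\sqrt{2L_UHT\rho}$.*

**Proof Sketch.** Exploration uses a large slack $\eta$, which keeps its payments low. By Proposition 4.3(b), the average shortfall is nevertheless only $\tilde O(\eta^2)$. This identifies an $\tilde O(\theta^2)$-optimal policy. The second phase never switches target, so it loses about $2L_UH\gamma T$ in utility and overpays about $\rho/\gamma$. The full proof is in Appx. B.

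The trade-off cannot be improved, even in a known game.

**Theorem 5.2.** *Fix any kernel and let $r^*\equiv r_{\max}$, so that both cost benchmarks vanish. There is an $L_U$-Lipschitz utility with the following property. For every $\rho>0$ and $\alpha\in(0,1)$, some agents satisfying Assumption A force every mediator to have*

$$\Delta_T\ge2\alpha L_UHT\qquad\text{or}\qquad X_T\ge\rho/\alpha-\rho-HR_{\max}.$$

*In particular, if $\rho<2L_UHT$, they can force $\max\{\Delta_T,X_T\}\ge\sqrt{2L_UHT\rho}-\rho-HR_{\max}$.*

Now fix the game parameters, a cap $R_{\max}\ge B$ and $\kappa>0$. For $\sqrt T\le\rho\le T^{1-\kappa}$, the two theorems show that the minimax value of $\max\{\Delta_T,X_T\}$ is

$$(1+o(1))\sqrt{2L_UHT\rho}.$$

So model uncertainty affects only the lower-order terms.

### 5.2 All Regret Levels and Arbitrary Bounded Rewards

Each observed density imposes exact linear constraints on $P^*$, so sampling error can be avoided altogether. For a policy $\pi$, let $z_h=\pi_h\circ\mu_h^{\mathsf s}-\mu_h$ and $\mathrm{dev}_\pi(\mu)=\|z_+\|_1$. We use an $\ell_1$ variant of the policy reward of WHH:

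$$R^\pi_{\rm pol}(\mu)_{h,s,a}=B\Big(1+\phi(z_h(s,a))-\sum_{a'}\pi_h(a'|s)\,\phi(z_h(s,a'))\Big)\in[0,2B].$$

> **Algorithm 2.** Start each epoch by maximizing $U(\mu^\pi_P)$ over policies $\pi$ and kernels $P$ such that $\Psi_P$ contains all densities seen so far. Offer $R^\pi_{\rm pol}$ until one of the following occurs.
>
> 1. If $\mu^t\notin\Psi_P$, start a new epoch.
> 2. If $\mu^t\in\Psi_P$ and $\mathrm{dev}_\pi(\mu^t)\le\gamma$, set $x=\mu^t$ and offer $R^x_{\rm fix}$ in all remaining rounds.

**Theorem 5.3.** *Under Assumptions A and B, for every $\gamma\in[1/T,1/2]$, Algorithm 2 always satisfies*

$$\Delta_T\le L_UH\Big(7\gamma T+\frac{12d\rho}B+2d\Big),\qquad X_T\le\frac{5Hd\rho}\gamma+2BHd.$$

*With $\gamma=\sqrt{\rho/T}$ clipped to $[1/T,1/2]$, both quantities are $O(\sqrt{T\rho}+1)$.*

The proof is in Appx. C. For agents who play equilibria, $\rho=0$ and these bounds are constant in $T$, whereas the bounds of WHH are of order $T^{3/4}$.

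**Remark 5.4 (Payment cap and knowledge of $\rho$).** Appx. F shows that the exploitability benchmark requires $R_{\max}\ge(H-1)r_{\max}/2$. It also shows that a mediator who sees no rewards needs a bound on $\rho$. If $\rho$ is proportional to $r_{\max}+R_{\max}$, our larger cap multiplies the leading terms by $O(\sqrt H)$. With $c=H^{-1/2}$, they remain of smaller order than those of WHH.

**Remark 5.5 (External regret).** The rate $\tilde O(T^{3/4})$ also holds for agents who only have anytime external regret $\tilde O(\sqrt T)$, at the price of a factor $A^{H/2}$. See Appx. E.

## 6 STEERING WITH DENSITY-DEPENDENT TRANSITIONS

For a density-dependent kernel $P$, let $F^P_h(\mu_h)=P_h[\mu_h]^\top\mu_h$ be the next state distribution of the population.

**Assumption D.** $P^*$ belongs to a known class $\mathcal P$ of continuous kernels that is compact in the entrywise supremum norm. Every $F^P_h$ with $P\in\mathcal P$ is $L_F$-Lipschitz in $\ell_1$.

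Our bound involves three quantities:

- $\mathcal N$ is the size of a $1/(ST)$-net of $\mathcal P$ consisting of members of $\mathcal P$.
- $\Lambda=H\sum_{j=0}^{H-1}L_F^j$ measures how errors propagate. It can be exponential in $H$.
- $d_F$ is the greatest length of a sequence of points $(h,\mu_h)$ with the following property. For each point, the maps $F$ of some two models agree at all earlier points and differ at this one by more than $1/T$ in $\ell_1$.

The last is a noiseless version of the Eluder dimension (Russo and Van Roy, 2013). For kernels that are linear in $k$ known features of $(s,a,\mu_h)$, linear independence gives $d_F\le Hk$. With bounded features and coefficients, also $\ln\mathcal N=\tilde O(k)$.

> **Algorithm 3.** Start each epoch by choosing a policy $\pi$ and a model $P\in\mathcal P$ that maximize the utility of the density generated when everyone plays $\pi$ in $P$. Only models with $F^P_h(\mu^\tau_h)=(\mu^\tau_{h+1})^{\mathsf s}$ for all past $\tau$ and all $h<H$ are allowed.
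>
> Offer the running quota $(\pi,\hat P^t,\gamma)$, where $\hat P^t$ is the posterior-mean kernel defined in Appx. D. End the epoch when $\|F^P_h(\mu_h^t)-(\mu^t_{h+1})^{\mathsf s}\|_1>1/T$ for some $h$.

**Theorem 6.1.** *Suppose Assumptions A, B and D hold and $\gamma\in[1/T,1/2]$. Define $Z$ by (7) with $n=T$, $K=d_F+1$ and $\iota=8H\ln(e\mathcal NH/\delta)$. With probability at least $1-\delta$, Algorithm 3 satisfies*

$$\Delta_T\le5L_U\Lambda\Big(3\gamma T+\frac{4Z}B\Big)+2L_UHd_F,\qquad X_T\le\frac Z\gamma.$$

Take $\gamma=\min\{1/2,\max\{\sqrt{\rho/T},T^{-1/3}\}\}$. Both quantities are then $\tilde O(\sqrt{T\rho}+T^{2/3})$, up to polynomial factors in $\Lambda$, $d_F$ and $\ln\mathcal N$. By Theorem 5.2, this dependence on $T$ and $\rho$ is optimal up to logarithms for $\rho\ge T^{1/3}$.

## 7 CONCLUSION

Quota rewards steer an unknown MFG at asymptotically minimal cost without learning the agents' rewards. They attain the exact minimax leading term and extend to density-dependent transitions. They are steep functions of the density, so they rely on the exact density observations that the protocol provides. Noisy densities, efficient optimistic planning, and polynomial dependence on $H$ under external regret remain open.

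## A PROOFS OF RESULTS IN SECTION 4

### A.1 Proof of Lemma 4.2

**Part 1.** Since $q\ge0$, we have $0\le v\le\mu$. Also $\|v_h\|_1=1-\|q_h\|_1+\|u_h\|_1$. By (6), $\|q_1\|_1=1-\gamma$ and $\|q_{h+1}\|_1\ge1-\|v_h\|_1$. Induction gives $\|v_h\|_1\le\gamma+\sum_{j\le h}\|u_j\|_1$.

**Part 2.** We have $\mu_h-v_h=q_h-u_h\ge0$. Hence $\mu^{\mathsf s}_{h+1}-P_h^\top v_h=P_h^\top(q_h-u_h)\ge0$. The positive part is 1-Lipschitz, so

$$q^{\mathsf s}_{h+1}=P_h^\top(q_h-u_h)+\xi_h,\qquad\|\xi_h\|_1\le\|(P_h-\hat P_h)^\top v_h\|_1\le\langle v_h,\varepsilon_h\rangle.\tag{8}$$

Both $q$ and $\nu$ split state mass according to $\pi$, and $q_1=(1-\gamma)\nu_1$. Induction on (8) gives

$$\|q_h-(1-\gamma)\nu_h\|_1\le\sum_{j<h}\big(\|u_j\|_1+\langle v_j,\varepsilon_j\rangle\big).$$

Adding $\|(q_h-\mu_h)_+\|_1=\|u_h\|_1$ proves the first claim. The second follows from $\|\nu_h-\mu_h\|_1=2\|(\nu_h-\mu_h)_+\|_1$.

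**Part 3.** Put $f=R-g$. Let $W$ and $V^\pi$ be the value functions of $\pi$ in $P$ for the rewards $f$ and $r$, respectively. The value of $\pi$ for the reward $g$ is $V^*-V^\pi$. Since $0\le R\le B$,

$$-B/2\le V_h^\pi-V_h^*\le W_h\le BH.$$

For $h<H$ it follows that

$$(g_h-P_hW_{h+1})(s,a)\le V^*_h(s)-r_h(s,a)-(P_hV^\pi_{h+1})(s,a)\le B/2.\tag{9}$$

The Bellman equation and (8) give

$$\langle q_h^{\mathsf s},W_h\rangle=\langle q_h,f_h\rangle+\langle q^{\mathsf s}_{h+1}+P_h^\top u_h-\xi_h,\ W_{h+1}\rangle\qquad(h<H).$$

The boundary terms are $\langle q^{\mathsf s}_H,W_H\rangle=\langle q_H,f_H\rangle$ and $\langle q_1^{\mathsf s},W_1\rangle=(1-\gamma)\langle f,\nu\rangle$. Telescoping and using (3) yields

$$(1-\gamma)\langle r+R,\nu-\mu\rangle=\gamma\langle f,\mu\rangle+\langle f,q-\mu\rangle+\sum_{h<H}\langle u_h,P_hW_{h+1}\rangle-\sum_{h<H}\langle\xi_h,W_{h+1}\rangle.$$

The first term on the right is $\gamma(\langle R,\mu\rangle-\mathcal E(\mu))$. By (5), (9) and $g_H\le B/2$, the next two sum to at least $\frac B2\|u\|_1-\frac B{4T^2}$. By (8), the last is at least $-BH\langle v,\varepsilon\rangle$. ∎

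### A.2 Proof of Proposition 4.3

Let $\Sigma_u=\sum_t\|u^t\|_1$ and $\Sigma_e=\sum_t\langle v^t,\varepsilon^t\rangle$, so that $G=\Sigma_u+\Sigma_e$. Sum Lemma 4.2(3), apply (2) on each epoch, and add $\frac B4\Sigma_e$ to both sides:

$$\gamma X_I+\tfrac B2\Sigma_u+\tfrac B4\Sigma_e\le K\rho+\tfrac B4+\tfrac54BH\Sigma_e.$$

Cauchy–Schwarz and Lemma 4.2(1) give $\Sigma_e\le\sqrt{\iota H(\gamma n+\Sigma_u)}$. By the AM–GM inequality,

$$\tfrac54H\Sigma_e\le\tfrac54\sqrt{H^3\iota\gamma n}+\tfrac14\Sigma_u+\tfrac{25}{16}H^3\iota.$$

Combining these bounds gives

$$\gamma X_I+\tfrac B4G\le Z.\tag{10}$$

Part (a) follows because $G\ge0$ and $X_I\ge-Bn/2$.

For (b), note that $\nu^t$ equals a constant $\nu$ on each epoch. Let $\beta$ maximize $\langle r^*(\nu),\cdot\rangle$ over $\Psi_{P^*}$. By Assumption C, $\beta$ is optimal for $r^*(\mu^t)$ up to an error $2L_r\|\mu^t-\nu\|_1\le4L_rH(\gamma+\zeta_t)$. Since $\langle R^t(\mu^t),\beta\rangle\ge0$,

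$$\mathcal E(\mu^t)-\langle R^t(\mu^t),\mu^t\rangle\le\langle r^*(\mu^t)+R^t(\mu^t),\beta-\mu^t\rangle+4L_rH(\gamma+\zeta_t).$$

By (2), $-X_I\le K\rho+4L_rH(\gamma n+G)$. Insert this in (10) and use $\gamma K\rho\le Z$ and $4L_rH\gamma\le B/8$. This gives $\frac B8G\le2Z+4L_rH\gamma^2n$. ∎

## B PROOFS OF THEOREMS 5.1 AND 5.2

**Lemma B.1.** *With probability at least $1-2\delta$, we have $\varepsilon^t\le b^t$ for all $t$, and*

$$\sum_{t\le T}\langle\mu^t,(b^t)^2\rangle\le\iota:=8d(1+S\ell\ln T)+8H\ln(1/\delta).$$

*Proof.* The empirical distribution of $m$ i.i.d. samples on $S$ points has $\ell_1$-error at least $x$ with probability at most $2^Se^{-mx^2/2}$ (Weissman et al., 2003). Apply this to the successive transitions observed from each $(h,s,a)$. A union bound over these triples and over $m\le T$ proves the first claim with probability $1-\delta$.

Let $Y_t=\sum_hb_h^t(s^t_h,a^t_h)^2\in[0,4H]$, evaluated on the sampled trajectory. At the $j$-th visit to a triple, with $j\ge2$, the stored count is at least $j/2$. Thus $\sum_tY_t\le4d(1+S\ell\ln T)$.

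Given the past and the current policies, $Y_t$ has mean $\bar Y_t=\langle\mu^t,(b^t)^2\rangle$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\big(\sum_t(\bar Y_t/2-Y_t)/(4H)\big)$ is a supermartingale. By Markov's inequality, $\sum_t\bar Y_t\le2\sum_tY_t+8H\ln(1/\delta)$ with probability $1-\delta$. ∎

### B.1 Proof of Theorem 5.1

Note that $\rho=\theta^3T$ and $T^{1/3}\rho^{2/3}=\theta^2T\ge\max\{\rho,T^{2/3}\}$. We may assume that $\gamma=c\theta^{3/2}$ and $32L_rH\max\{\gamma,\eta\}\le B$. Otherwise $1/\theta=O(1)$, and the trivial bounds $\Delta_T\le2L_UHT$ and $X_T\le BHT$ suffice. We work on the event of Lemma B.1.

**First phase.** There are at most $1+d(1+\log_2T)$ epochs. As $\rho\ge\sqrt T$, the quantity (7) is $Z_1=\tilde O(\rho)$. Since $n\le2\theta T$, Proposition 4.3 gives

$$X_{[1,n]}\le Z_1/\eta=\tilde O(\theta^2T),\qquad G_1=O(Z_1+\eta^2n)=\tilde O(\rho).$$

By Cauchy–Schwarz, $\sum_{t\le n}\omega_t\le G_1+\sqrt{Hn\iota}=\tilde O(\rho)$.

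We have $\zeta_t\le\omega_t$ and $b^t\le2$. Lemma 4.2(2) therefore gives

$$(1-\eta)\langle\nu^t,b^t\rangle\le\langle\mu^t,b^t\rangle+2H\zeta_t\le3H\omega_t.$$

The rows of $\tilde P^t$ and $P^*$ differ by at most $2b^t$. By optimism, (1) and $\eta\le1/2$,

$$U^*-U(\nu^t)\le L_U\|\mu^{\pi^t}_{\tilde P^t}-\nu^t\|_1\le2L_UH\langle\nu^t,b^t\rangle\le12L_UH^2\omega_t.\tag{11}$$

The gap of this phase is thus at most $12L_UH^2\sum_t\omega_t+2L_UH(\eta n+G_1)=\tilde O(\theta^2T)$. Moreover, (11) gives $U^*-U(\nu^\tau)=\tilde O(\rho/n)=\tilde O(\theta^2)$.

**Second phase.** Now $K=1$, so $Z_2\le\rho+\tilde O(\sqrt{\gamma T}+1)$. Since $\gamma\ge cT^{-1/4}$, Proposition 4.3 gives

$$X_{[n+1,T]}\le\rho/\gamma+\tilde O(T^{5/8}),\qquad G_2=O(Z_2+\gamma^2T)=\tilde O(\rho).$$

By Lemma 4.2(2), the gap of this phase is at most

$$T\big(U^*-U(\nu^\tau)\big)+2L_UH(\gamma T+G_2)=2L_UH\gamma T+\tilde O(\theta^2T).$$

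Add the two phases and substitute $\gamma=c\sqrt{\rho/T}$. ∎

### B.2 Proof of Theorem 5.2

Fix an action $a_0$ and let $U(\mu)=-2L_U\sum_{h,s}\mu_h(s,a_0)$. This function is $L_U$-Lipschitz on densities, and $U^*=0$. Let $\Psi=\Psi_{P^*}$, let $\beta$ be the density of always playing $a_0$, and put $\Psi_\alpha=(1-\alpha)\Psi+\alpha\beta$. On $\Psi_\alpha$ we have $U\le-2\alpha L_UH$.

For a nonempty compact convex $C\subseteq\Psi$, Brouwer's theorem gives a fixed point of $z\mapsto\mathrm{Proj}_C(z+R^t(z))$. This point satisfies $\langle R^t(z),z'-z\rangle\le0$ for all $z'\in C$. Call it an equilibrium on $C$.

All agents play the same policy. They play an equilibrium on $\Psi_\alpha$ as long as the total payment, including the current round, stays at most $\rho(1-\alpha)/\alpha$. From the first round in which it would exceed this amount, they play equilibria on $\Psi$.

The constant intrinsic reward contributes no regret. Before the switch, compare $\mu^t$ with $(1-\alpha)\nu+\alpha\beta$ and use $R^t\ge0$. This gives

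$$\langle R^t(\mu^t),\nu-\mu^t\rangle\le\tfrac\alpha{1-\alpha}\langle R^t(\mu^t),\mu^t\rangle\qquad(\nu\in\Psi).$$

After the switch, the left side is non-positive. Hence the regret on every interval is at most $\rho$.

If the agents never switch, then $\Delta_T\ge2\alpha L_UHT$. If they switch, the mediator has already paid more than $\rho(1-\alpha)/\alpha-HR_{\max}$, because one round costs at most $HR_{\max}$. For the last claim, take $\alpha=\sqrt{\rho/(2L_UHT)}$. ∎

## C PROOF OF THEOREM 5.3

**The policy reward.** Since $\|z\|_1=2\,\mathrm{dev}_\pi(\mu)$, inequality (1) gives

$$\|\mu-\mu^\pi_P\|_1\le2H\,\mathrm{dev}_\pi(\mu)\qquad\text{whenever }\mu\in\Psi_P.\tag{12}$$

Let $\mu$ be feasible, $\nu=\mu^\pi_{P^*}$ and $R=R^\pi_{\rm pol}(\mu)$. Direct substitution gives $\langle R,\nu\rangle=BH$ and $\langle R,\mu\rangle=BH-B\langle\phi(z),z\rangle\le BH$. Also, by (12),

$$\langle r^*(\mu),\nu-\mu\rangle\ge-\tfrac{r_{\max}}2\|\nu-\mu\|_1\ge-\tfrac B2\,\mathrm{dev}_\pi(\mu).$$

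With (4), this yields

$$\langle r^*(\mu)+R,\nu-\mu\rangle\ge\tfrac B2\,\mathrm{dev}_\pi(\mu)-\tfrac B{4T^2}.\tag{13}$$

**Number of epochs.** Suppose Case 1 occurs in round $t$. Then $(P_h-P_h^*)^\top\mu^t_h\ne0$ for some $h<H$, while this matrix annihilates every earlier $\mu_h^\tau$. So the span of the observed layer-$h$ densities grows. This can happen at most $(H-1)SA$ times, so there are at most $d$ epochs.

**One epoch.** The true kernel is always allowed in the maximization. By optimism and (12),

$$U^*-U(\mu^t)\le2L_UH\,\mathrm{dev}_\pi(\mu^t)\qquad\text{if }\mu^t\in\Psi_P.\tag{14}$$

The rounds of the epoch in which neither case occurs form an interval. On it, $\mathrm{dev}_\pi(\mu^t)>\gamma\ge1/T$, so the right side of (13) is at least $\frac B4\mathrm{dev}_\pi(\mu^t)$. By (2), these deviations sum to at most $4\rho/B$. Hence there are at most $4\rho/(B\gamma)$ such rounds.

Including its last round, the epoch has gap at most $2L_UH(4\rho/B+1)$ and payment at most $4H\rho/\gamma+BH$.

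**Remaining rounds.** The target $x$ is feasible because it was observed. By (14), $U^*-U(x)\le2L_UH\gamma$. Theorem 4.1 then bounds the remaining gap by $L_U(7H\gamma T+4\rho/B)$ and the remaining excess cost by $\rho/\gamma+B/4$.

Summing these contributions proves the two bounds. The final rate follows by substitution when $\rho\le T/4$, and from the trivial $O(T)$ bounds otherwise. ∎

## D PROOF OF THEOREM 6.1

**The estimator.** We use the standard log-loss aggregation argument (see Foster et al., 2021). Replace each kernel $Q$ of the net by $(Q+\frac1{ST})/(1+\frac1T)$. One of the resulting kernels is entrywise at least $P^*/(1+1/T)$. For each $h<H$, let $\hat P^t_h$ be the average of these kernels with weights proportional to

$$\prod_{\tau<t}Q_h(s^\tau_{h+1}\mid s^\tau_h,a^\tau_h,\mu^\tau_h).$$

Fix $h$. Let $J_t$ be the ratio of $\hat P^t_h$ to $P^*_h$ at the transition observed in round $t$. The normalizing constants telescope, so

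$$\prod_{t\le T}J_t\ge\mathcal N^{-1}(1+1/T)^{-T}\ge1/(e\mathcal N).$$

Any two distributions satisfy $\sum_s\sqrt{p(s)p'(s)}\le1-\|p-p'\|_1^2/8$. Therefore

$$\prod_t\sqrt{J_t}\,\exp\Big(\tfrac18\langle\mu_h^t,(\varepsilon^t_h)^2\rangle\Big)$$

is a supermartingale with initial value 1. By Markov's inequality, with probability at least $1-\delta/H$,

$$\sum_t\langle\mu_h^t,(\varepsilon_h^t)^2\rangle\le4\ln(e\mathcal N)+8\ln(H/\delta).$$

A union bound over $h$ verifies the hypothesis of Proposition 4.3 with the stated $\iota$.

**Number of epochs.** When an epoch ends, record a point $(h,\mu^t_h)$ that violates the test. The maps of the current model and of $P^*$ agree at all previously recorded points, and differ by more than $1/T$ at this one. So at most $d_F$ epochs end. Proposition 4.3(a) now gives $X_T\le Z/\gamma$ and $G\le2\gamma T+4Z/B$.

**The gap.** Consider a round that does not end an epoch. Let $\lambda$ be the density generated by the current pair $(\pi,P)$. By optimism, $U(\lambda)\ge U^*$. Since $\nu^t$ splits state mass according to $\pi$, Lemma 4.2(2) gives

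$$\|\mu^t_h-\pi_h\circ(\mu^t_h)^{\mathsf s}\|_1\le2\|\mu_h^t-\nu_h^t\|_1\le4(\gamma+\zeta_t).$$

Put $y_h=\|\mu^t_h-\lambda_h\|_1$. Using $\lambda_{h+1}=\pi_{h+1}\circ F_h^P(\lambda_h)$ and the fact that the test was passed,

$$y_1\le4(\gamma+\zeta_t),\qquad y_{h+1}\le4(\gamma+\zeta_t)+1/T+L_Fy_h.$$

As $\gamma\ge1/T$, we obtain $U^*-U(\mu^t)\le5L_U\Lambda(\gamma+\zeta_t)$. Each of the at most $d_F$ other rounds contributes at most $2L_UH$. Summing over $t$ completes the proof. ∎

## E EXTENSION TO EXTERNAL REGRET

**Theorem E.1.** *Let transitions be density-independent and let Assumption B hold. Suppose (2) is only assumed for intervals starting at round 1, with $\rho\ge\sqrt T$ and $\rho':=A^H(\rho+B)\le T/4$. Some algorithm achieves $\max\{\Delta_T,X_T\}=\tilde O(\sqrt{T\rho'})$ with probability at least $1-2\delta$.*

*Proof.* Put $\gamma=\sqrt{\rho'/T}$ and $n=\lceil\gamma T\rceil$. Let $\pi^0$ be the uniform policy, with true density $\nu^0$. Offer $R^{\pi^0}_{\rm pol}$ for $n$ rounds, which contributes $O(n)$ to both metrics. Then take the policy $\pi$ of an optimistic pair for round $n$, with true density $\nu$, and offer running quotas $(\pi,\hat P^t,\gamma)$. Comparing trajectory probabilities shows that $\nu\le A^H\nu^0$.

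Work on the event of Lemma B.1. By (2), (12) and (13), $\sum_{t\le n}\|\mu^t-\nu^0\|_1=O(\rho)$. Since $b^t$ is non-increasing in $t$,

$$n\langle\nu^0,b^n\rangle\le\sum_{t\le n}\langle\nu^0,b^t\rangle\le\sqrt{Hn\iota}+O(\rho)=\tilde O(\rho).$$

Optimism and (1) then give $U^*-U(\nu)\le2L_UHA^H\langle\nu^0,b^n\rangle=\tilde O(\gamma)$.

Let $\mathrm{Reg}(\cdot)$ be the regret over the first $n$ rounds, which is an affine function of the comparator density. Write $\nu^0=A^{-H}\nu+(1-A^{-H})\nu'$. The vector $\nu'$ is non-negative and satisfies the flow constraints, so $\mathrm{Reg}(\nu')\le\rho$. By (13), $\mathrm{Reg}(\nu^0)\ge-B$. Hence $\mathrm{Reg}(\nu)\ge-A^HB-(A^H-1)\rho$.

The regret against $\nu$ on $[n+1,T]$ is therefore at most $\rho'$. This is the only regret bound used in the proof of Proposition 4.3(a) when $K=1$. That result and Lemma 4.2(2) bound both remaining metrics by $\tilde O(\gamma T+\rho'/\gamma)=\tilde O(\sqrt{T\rho'})$. ∎

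## F EXAMPLES FOR REMARK 5.4

**The payment cap.** Consider one initial state with no reward, a good absorbing state paying $r_{\max}$ per step, and a bad absorbing state paying zero. Action $a$ leads to each with probability $1/2$, and action $a'$ leads to the bad state. A target that plays $a'$ has exploitability $\mathcal E=(H-1)r_{\max}/2$.

Suppose the target receives $w_1\le R_{\max}$ at the first step and $w_2$ in total afterwards. Stability requires $w_1+w_2\ge\mathcal E+w_2/2$. Its cost is therefore $w_1+w_2\ge2\mathcal E-R_{\max}$, which exceeds $\mathcal E$ unless $R_{\max}\ge\mathcal E$.

**Knowledge of $\rho$.** Let $S=H=1$, $A=2$ and $U(\mu)=-\mu(a_0)$. In the first game, $a_0$ has reward 1, the other action has reward 0, and the agents play equilibria. By Proposition 3.1, they receive at least $T-\Delta_T$ in total.

In the second game all rewards are zero, and the agents imitate those of the first game. Their regret in round $t$ is at most $\mu^t(a_0)$, so their adaptive regret is at most $\Delta_T$. A mediator who sees neither rewards nor $\rho$ behaves identically in the two games. If it achieves $\Delta_T=o(T)$ in the first, then in the second it has $X_T\ge T-o(T)$ against agents with regret $o(T)$.
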